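# On the limits of stability for local general Bayesian updating

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker (DM) who can specify a likelihood only to within $\epsilon$ in total variation would like the posterior predictive to be determined to similar accuracy. Jewson, Smith and Holmes obtain this from updates that need a density estimate, and propose local losses, such as that of the $\beta$-divergence, as a practical substitute. We determine how good such a substitute can be. Call an update local if the weight of each parameter value depends on the data only through the unordered values of its own density at the observations. Take independent data from any density $g$ on $\mathbb R^p$, and two finite models within $\epsilon$ of each other, one containing $g$. Up to absolute constants, the best large-sample stability that a consistent local update can guarantee is

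$$\inf_{N\ge0}\big\{N\epsilon+L_1\text{ distance from }g\text{ to the functions with at most }N\text{ non-zero values}\big\}.$$

The lower bound does not require an additive loss. The upper bound is attained by a strictly proper score tuned to $\epsilon$ and to the law of $g(X)$. Stability of order $\epsilon$ is therefore possible only when $g$ takes finitely many values. For Gaussian $g$ the optimal order is $\min\{1,\epsilon^{1/2}p^{1/4}\}$. One score, depending only on $p$, achieves this bound for every log-concave $g$, whereas no tuning of the $\beta$-divergence achieves it uniformly in $p$ and $\epsilon$.

## 1 Introduction

From a prior $\pi$, a model $H=\{h_\theta:\theta\in\Theta\}$ and a score $S$ (a negative loss), general Bayesian updating (Bissiri, Holmes, & Walker, 2016) forms the posterior

$$\pi(\theta\mid x_{1:n})\propto\pi(\theta)\exp\Big\{\sum_{i=1}^nS(x_i,h_\theta)\Big\}.\tag{1}$$

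The model that a DM writes down is usually a convenient stand-in for some other model $F$ that describes their beliefs better. Jewson, Smith, and Holmes (2019), henceforth JSH, ask how much this substitution can change the posterior predictive.

Suppose that $F$ is correct and that $H$ is within $\epsilon$ of it in total variation distance (TVD). Under regularity conditions, Corollary 1 of JSH shows that updating aimed at minimising the TVD gives predictives that are asymptotically within $\epsilon$ of each other. That update needs an estimate of the data generating density, which is rarely available in high dimensions. JSH therefore try to approximate its guarantee with local losses. They find the log-score unsuitable and recommend the $\beta$-divergence ($\beta$D).

This leaves open how much of the guarantee any local method can recover. The log-score and the $\beta$D score share one feature: each judges $h_\theta$ by the numbers $h_\theta(x_1),\dots,h_\theta(x_n)$, together with quantities that do not involve the data. We take this as the definition of locality. It excludes some other methods that avoid density estimation, which we discuss in Section 2.

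For finite models, in the large-sample limit, we find the optimal stability of consistent local updates at every data generating density $g$. It lies between $\omega_g(\epsilon)/7$ and $40\,\omega_g(\epsilon)$, where

$$\omega_g(\epsilon)=\inf_{L}\Big\{\epsilon\,\#L+\int\operatorname{dist}\big(g(x),L\cup\{0\}\big)\,dx\Big\}\tag{2}$$

and $L$ runs over the finite subsets of $(0,\infty)$. In effect the DM must replace $g$ by a contour map, paying $\epsilon$ for each contour level as well as the error of the map.

The lower bound comes from one pair of two-point models that defeats all consistent local updates at once. The matching score is tuned to $\epsilon$ and to the law of $g(X)$. We also give a score that needs neither input and is optimal, up to a constant, in the worst case over log-concave $g$.

Section 2 discusses earlier work and Section 3 defines local updating. Section 4 states the results, Section 5 evaluates (2) for some familiar densities, and Section 6 describes what remains open. The Appendix contains the proofs.

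## 2 Related work

The closest work is JSH and its journal version (Jewson, Smith, & Holmes, 2024). For the $\beta$D posterior of Ghosh and Basu (2016), both state upper bounds that measure the change in the predictive by the $\beta$D itself. Neither gives a lower bound over a class of updates. We measure both the perturbation and its effect in TVD, the scale on which JSH argue that beliefs are elicited and decisions are made.

The robustness literature usually fixes the model and perturbs the data. For example, Roy, Sarkar, Ghosh, and Basu (2023) give a dimension-free breakdown bound for minimum $\beta$D estimation under asymptotically singular contamination. In our lower bounds the data are uncontaminated and only the model is perturbed.

Other work concerns what likelihood values can reveal. Aiyer, Mansour, Moran, and Shao (2026) show that the log-score can misrank two models whose TVDs from the truth differ by a constant. Zhang, Goldstein, and Ranganath (2021) observe that distinct distributions can give $g(X)$ the same law. Haghtalab, Musco, and Waggoner (2019) study candidates that are calibrated, in the sense of assigning the true probability to each of their own level sets. Our lower bound combines the last two ideas. Its main step is to construct a calibrated candidate, as far from $g$ as possible, that also leaves unchanged the law of $h_0(X)$ for some $h_0$ close to $g$.

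Our notion of locality is wider than that of Bernardo (1979), which singles out the log-score. It does not cover scores involving derivatives (Parry, Dawid, & Lauritzen, 2012) or kernels (Chérief-Abdellatif & Alquier, 2020). Nor does it cover methods that compare two densities at the same observation (Yatracos, 1985; Baraud & Birgé, 2020). Yatracos's estimator has limiting error at most $3\epsilon$ on finite models, so the limits found here are due to locality and not to a lack of information in the data.

Our scores are built from standard ingredients. These are the excess mass functional (Müller & Sawitzki, 1991), mixtures of threshold scores (Ehm, Gneiting, Jordan, & Krüger, 2016), and the correspondence between proper scores and convex functionals (Gneiting & Raftery, 2007). The integral in (2) is a one-dimensional quantisation error (Graf & Luschgy, 2000).

## 3 Local general Bayesian updating

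All densities are with respect to Lebesgue measure on $\mathbb R^p$. We write $|A|$ for the volume of $A$, $g(A)=\int_Ag$, and $\mathrm{TVD}(g,h)=\frac12\int|g-h|$. By $h\ne k$ we mean $\mathrm{TVD}(h,k)>0$. Observations are independent and identically distributed.

**Definition 1** (Local update)**.** A local update assigns to each finite model $H$ and positive prior $\pi$ the posteriors

$$\pi(\theta\mid x_{1:n})\propto\pi(\theta)\,W_{n,\theta}\big(h_\theta(x_1),\dots,h_\theta(x_n)\big).\tag{3}$$

Here the $W_{n,\theta}$ are symmetric, non-negative Borel functions, which may depend on $H$ and $\pi$ in any way. If all weights vanish, the posterior is the prior. The predictive is $m_H=\sum_\theta\pi(\theta\mid x_{1:n})h_\theta$. The update is *consistent* if $\mathrm{TVD}(m_H,g)\to0$ in probability whenever the data are drawn from a member $g$ of $H$.

Equation (3) covers Bayes' rule and the $\beta$- and $\gamma$-divergence posteriors, with any deterministic learning rates. It also covers non-additive rules, such as trimming the smallest likelihood values.

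A score is *local* if $S(x,h)=\psi_h(h(x))$ for some function $\psi_h$. Write $S(g,h)=\int S(x,h)g(x)\,dx$. The score is *strictly proper* if $S(g,h)<S(g,g)$ for $h\neq g$.

Suppose that each $S(\cdot,h)$ is bounded and $\Theta$ is finite. By the strong law, the posterior (1) then concentrates almost surely on the maximisers of $S(g,h_\theta)$. A strictly proper local score of this kind therefore gives a consistent local update. For infinite $\Theta$ we study these maximisers directly, as JSH do in their limiting results.

## 4 Theoretical contribution

### 4.1 Measuring stability

Models $F$ and $H$ with the same parameter set are *$\epsilon$-neighbours* if $\mathrm{TVD}(f_\theta,h_\theta)\le\epsilon$ for every $\theta$. Throughout, $0<\epsilon<1$.

**Definition 2** (Instability)**.** The instability of a local update at $g$ is

$$\mathcal I(g,\epsilon)=\sup\ \limsup_{n\to\infty}\mathrm{TVD}(m_F,m_H).$$

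Both predictives use the same data, drawn from $g$. The supremum is over finite $\epsilon$-neighbours $F,H$ with $g\in F$, and over positive priors.

The limit superior is almost surely constant, by the Hewitt–Savage zero-one law. A local version of JSH's Corollary 1 would read $\mathcal I(g,\epsilon)\le\epsilon$.

### 4.2 Notation

For $t>0$ define the excess mass, the threshold score and its divergence by

$$T_h(t)=\int(h-t)_+,\qquad \sigma_t(x,h)=\mathbf 1\{h(x)>t\}-t\,|\{h>t\}|,$$

$$d_t(g,h)=\int_{\{g>t\}\triangle\{h>t\}}|g-t|.$$

The score $\sigma_t$ is local and takes values in $[-1,1]$. Its expectation is

$$\sigma_t(g,h)=\int_{\{h>t\}}(g-t)=T_g(t)-d_t(g,h).\tag{4}$$

### 4.3 Arbitrary densities

#### 4.3.1 A limit for every local update

**Theorem 1** (Lower bound)**.** Let $g$ be any density. There are densities $h_0$ and $k$, both bounded by $\sup g/(1-\epsilon)$, with

$$\mathrm{TVD}(g,h_0)\le\epsilon,\qquad \mathrm{TVD}(g,k)\ge\omega_g(\epsilon)/7,$$

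for which the following hold.

- Every strictly proper local score has $S(g,k)>S(g,h_0)$.
- Give the $\epsilon$-neighbours $F=(g,k)$ and $H=(h_0,k)$ the uniform prior, and draw data from $g$. For every consistent local update, almost surely,
$$\limsup_{n\to\infty}\mathrm{TVD}(m_F,m_H)\ge\mathrm{TVD}(g,k).$$

The density $k$ is obtained by rounding $g$ up or down, without bias, to a grid of levels. The grid is chosen so that each interval between levels moves the same amount of mass. The errors at each interior level then cancel. Only those at the two ends remain, and a perturbation of size $\epsilon$ conceals them. As a result, each member of $H$ has the likelihood values that it would have if $k$ were true.

#### 4.3.2 A score that attains the limit

**Theorem 2** (Upper bound)**.** Let $q$ be any density. There is a bounded, strictly proper local score $S$, depending only on $\epsilon$ and on the law of $q(X)$ for $X\sim q$, with the following property. Suppose that densities $g,h,k$ satisfy

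- $\mathrm{TVD}(q,g)\le\epsilon$ and $\mathrm{TVD}(q,h)\le\epsilon$;
- $S(g,k)\ge S(g,h)$.

Then $\mathrm{TVD}(q,k)\le40\,\omega_q(\epsilon)$.

The competitor $k$ is unrestricted, so the theorem applies to any model, however large, with one member near $q$. It also allows the data to be perturbed. All members of a location family have the same law of $q(X)$, so one score serves the whole family.

**Corollary 1** (Optimal stability of local updating)**.** For every density $g$,

$$\tfrac17\,\omega_g(\epsilon)\le\inf\mathcal I(g,\epsilon)\le40\,\omega_g(\epsilon),$$

where the infimum is over consistent local updates. The same bounds hold if it is restricted to consistent local updates of the form (1).

Giving up the additive form (1), and with it coherent sequential updating, therefore gains at most a constant factor.

### 4.4 Gaussian and log-concave models

The competitor in Theorem 1 is artificial. The next result shows that the same difficulty arises when $F$ is the Gaussian location model. Let $\phi_\theta$ be the $\mathcal N(\theta,I_p)$ density and let $M=(2\pi)^{-p/2}$ be its maximum.

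**Theorem 3** (Lower bound for the Gaussian location model)**.** Let $g=\phi_0$ and

$$\|\mu\|=r:=\tfrac1{10}\min\{1,\epsilon^{1/2}p^{1/4}\}.$$

The model $F=\{\phi_\theta:\theta\in\mathbb R^p\}$ has an $\epsilon$-neighbour $H$, with densities bounded by $M/(1-\epsilon)$, for which the following hold.

- For every strictly proper local score, each $\theta$ with $\mathrm{TVD}(g,h_\theta)<r/4$ has $S(g,h_\theta)<S(g,h_\mu)$.
- Restrict both models to $\{0,\mu\}$, with the uniform prior. Then every consistent local update has $\limsup_n\mathrm{TVD}(m_F,m_H)\ge r/4$ almost surely.

This order can be attained without knowing $\epsilon$ or the location, scale and shape of the truth. Fix $s\geq1$, and let $w(u)=\{\pi s(1+u^2/s^2)\}^{-1}$ be the Cauchy density with scale $s$. Put

$$G_h(m)=\int w(u-m)\,T_h(e^u)\,du.$$

This function is continuous and decreases from $1$ to $0$. Hence $e^{m/s}\{G_h(m)-\frac12\}$ has a smallest maximiser $m(h)$. Define

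$$S_s(x,h)=e^{m(h)/s}\Big\{\int w\big(u-m(h)\big)\,\sigma_{e^u}(x,h)\,du-\frac12\Big\}.\tag{5}$$

The observation enters (5) only through $\arctan\{(\log h(x)-m(h))/s\}$. The score is thus a softly truncated log-likelihood, centred at a level that each density selects for itself.

**Theorem 4** (One score for all densities of bounded varentropy)**.** The score $S_s$ is local, strictly proper, and bounded in $x$ for each $h$. An invertible affine change of variables multiplies it by a positive constant. Suppose that densities $q,g,h,k$ satisfy

- $\operatorname{Var}_q\{\log q(X)\}\le s^2$;
- $\mathrm{TVD}(q,g)\le\epsilon$ and $\mathrm{TVD}(q,h)\le\epsilon$;
- $S_s(g,k)\ge S_s(g,h)$.

Then $\mathrm{TVD}(q,k)\le C\sqrt{\epsilon s}$ for an absolute constant $C$.

Every log-concave density on $\mathbb R^p$ has $\operatorname{Var}_q\{\log q(X)\}\le p$ (Fradelizi, Madiman, & Wang, 2016, Theorem 2.3). With $s=\sqrt p$ we therefore have $\mathcal I(g,\epsilon)\le C\epsilon^{1/2}p^{1/4}$ for all log-concave $g$ and all $\epsilon$ simultaneously. No bound on the densities is needed.

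### 4.5 The $\beta$D

For $\beta>1$ the $\beta$D is

$$D_\beta(g\|h)=\int\Big\{\frac{g^\beta}{\beta(\beta-1)}+\frac{h^\beta}{\beta}-\frac{g\,h^{\beta-1}}{\beta-1}\Big\}.\tag{6}$$

**Proposition 1** (The $\beta$D is not optimal)**.** Let $\epsilon\le\frac12$ and

$$\|\mu\|^2<2\epsilon\max\{\beta^{p/2},(\beta-1)^{-1}\}.$$

Then there is a density $h_0\le2M$ with $\mathrm{TVD}(\phi_0,h_0)\le\epsilon$ and $D_\beta(\phi_0\|\phi_\mu)<D_\beta(\phi_0\|h_0)$. Consequently, for $p\ge2$ and every $\beta>1$, the $\beta$D update has

$$\mathcal I(\phi_0,\epsilon)\ge c\min\big\{1,\sqrt{\epsilon p/\log p}\big\}$$

for an absolute constant $c>0$.

With $\beta$ fixed, a perturbation exponentially small in $p$ causes an error of constant size. With $\beta$ optimally tuned, a perturbation of size $(\log p)/p$ still does so, while the error of (5) tends to zero. Bounds stated in the $\beta$D do not show this effect, because the $\beta$D between any two of the $\phi_\theta$ is at most $\beta^{-p/2}M^{\beta-1}/(\beta-1)$.

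## 5 Examples

The size of $\omega_g$ is governed by the spread of the log-likelihood of one observation.

**Proposition 2** (Evaluating $\omega_g$)**.** Let $X\sim g$.

(a) $\omega_g(\epsilon)=O(\epsilon)$ as $\epsilon\to0$ if and only if $g$ takes finitely many values outside a null set.

(b) Suppose that the law of $\log g(X)$ dominates $\lambda$ times a probability law with density at most $1/s$. Then $\omega_g(\epsilon)\ge\min\{\lambda/4,\sqrt{\lambda\epsilon s}/2\}$.

(c) If $\operatorname{Var}\{\log g(X)\}\le s^2$ with $s\ge1$, then $\omega_g(\epsilon)\le7C\sqrt{\epsilon s}$.

### 5.1 Smooth densities

A continuously differentiable density has non-zero gradient on some open set. The law of $\log g(X)$ then has a non-zero absolutely continuous part, and (b) gives $\omega_g(\epsilon)\ge c_g\sqrt\epsilon$ for some $c_g>0$. So no consistent local update recovers JSH's Corollary 1, even up to a constant, at any such density. This includes the case $p=1$.

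### 5.2 Gaussian and Student's-t likelihoods

A log-concave density on the line is bounded by the reciprocal of its standard deviation (Lovász & Vempala, 2007, Lemma 5.5). Parts (b) and (c) therefore match whenever $\log g(X)$ has a log-concave law with standard deviation at least one. Let $p\ge2$.

For a Gaussian, $-\log g(X)$ is a constant plus a $\mathrm{Gamma}(p/2,1)$ variable. This law is log-concave with variance $p/2$.

For a multivariate Student's-t with $\nu$ degrees of freedom, $\log g(X)$ is a constant plus $\frac{\nu+p}2\log B$, where $B\sim\mathrm{Beta}(\nu/2,p/2)$. The density of $\log B$ is proportional to $e^{\nu u/2}(1-e^u)^{p/2-1}$ on $u<0$, which is log-concave. Its variance is $\psi_1(\nu/2)-\psi_1((\nu+p)/2)$, where $\psi_1$ is the trigamma function. This lies between $4/\nu^2$ and $\psi_1(\nu/2)$.

Table 1 collects the resulting orders. In high dimensions, heavy tails make the best local update more sensitive to the specification of the likelihood.

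*Table 1: Optimal instability of consistent local updates, for $p\ge2$. The constants in the last row depend on $\nu$.*

| Data generating density | Order of $\inf\mathcal I(g,\epsilon)$ |
|---|---|
| Uniform on a set | $\epsilon$ |
| Gaussian | $\min\{1,\epsilon^{1/2}p^{1/4}\}$ |
| Student's-t, $\nu$ fixed | $\min\{1,\epsilon^{1/2}p^{1/2}\}$ |

## 6 Further work

Corollary 1 settles, up to constants, the large-sample stability available to local updating at each density. Three questions remain. First, we have not shown whether one update can attain $\omega_g(\epsilon)$ for all $g$ and $\epsilon$ at once. Second, our perturbations are discontinuous, which TVD neighbourhoods allow, and a DM who can also vouch for smoothness may do better. Third, we have not studied finite-sample behaviour or the statistical efficiency of (5), and the constant in Theorem 4 is far from optimised.

## 7 Appendix

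### 7.1 Proofs of the lower bounds

#### 7.1.1 Two lemmas

**Definition 3** (Decoy)**.** A density $k\ne h$ is a *decoy* for $(g,h)$ if there are a set $\Omega$ and two finite partitions $\mathcal A,\mathcal B$ of $\Omega$ such that

- $k=g$ outside $\Omega$, and $k>0$ on $\Omega$;
- $h$ is constant on each cell of $\mathcal A$, and $k$ is constant on each cell of $\mathcal B$;
- $g$ and $k$ give equal mass to every cell of both partitions.

**Lemma 1** (Decoys mislead local updates)**.** Let $k$ be a decoy for $(g,h)$.

(a) Every strictly proper local score has $S(g,k)>S(g,h)$.

(b) Let $H=(h,k)$ have the uniform prior, let $F$ be a finite model containing $g$, and draw data from $g$. Then every consistent local update has $\limsup_n\mathrm{TVD}(m_F,m_H)\ge\mathrm{TVD}(g,k)$ almost surely.

*Proof.* By Definition 3, $h(X)$ has the same law under $g$ as under $k$, and so does $k(X)$. Hence

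$$S(g,h)=S(k,h)<S(k,k)=S(g,k),$$

which proves (a).

Part (b) needs more, because the joint law of $(h(X),k(X))$ may differ under $g$ and $k$. We claim that there is $\gamma>0$ such that

$$P_g(U\le V)+P_k(U\ge V)\ge\gamma\tag{7}$$

for every $n$, every real function $U$ of $(h(X_i))_{i\le n}$, and every real function $V$ of $(k(X_i))_{i\le n}$.

The maximal correlation of two random variables is the supremum of the correlations between functions of one and functions of the other. It is zero if either variable is degenerate. We use a theorem of Witsenhausen (1975): for independent pairs $(a_i,b_i)$, the maximal correlation of the vectors $(a_i)$ and $(b_i)$ is the largest maximal correlation of a single pair.

Discard null cells, and join a cell of $\mathcal A$ to a cell of $\mathcal B$ when their intersection has positive volume. Up to null sets, the connected components of this graph partition $\Omega$ into sets that are unions of $\mathcal A$-cells and also unions of $\mathcal B$-cells.

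Draw $X$ from $k$ conditioned on one component. The two cells containing $X$ have maximal correlation less than one. Indeed, the supremum is attained because there are finitely many cells, and correlation one would give a non-constant function on a connected graph that agrees across every edge. Let $\kappa<1$ be the largest of these maximal correlations.

Let $Z_i$ be the component containing $X_i$ if $X_i\in\Omega$, and let $Z_i=X_i$ otherwise. The vector $(Z_i)$ has the same law under $g$ and $k$. Condition on it. The observations remain independent. Moreover, $U$ is now a function of the $\mathcal A$-cells of the observations in $\Omega$, and $V$ is a function of their $\mathcal B$-cells. Each of $U$ and $V$ thus has the same conditional law under $g$ and $k$.

Let $t$ be a conditional median of $U$. With all probabilities conditional,

$$P_k(V\le t)=P_g(V\le t)\ge\tfrac12-P_g(U\le V).$$

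Under $k$, Witsenhausen's theorem shows that the indicators of $\{U\ge t\}$ and $\{V\le t\}$ have covariance at least $-\kappa/4$. Therefore

$$P_k(U\ge V)\ge P_k(U\ge t,\,V\le t)\ge\tfrac12\big\{\tfrac12-P_g(U\le V)\big\}-\tfrac\kappa4.$$

Averaging over $(Z_i)$ proves (7) with $\gamma=(1-\kappa)/4$.

Now fix $0<\delta<1$. Let $U$ be the weight of $h$ in (3), and let $V$ be $\delta$ times the weight of $k$. Under $k$, consistency and $h\ne k$ force the posterior probability of $h$ to zero in probability. Hence $P_k(U\ge V)\to0$, and also $P_g(V=0)=P_k(V=0)\to0$. By (7),

$$\liminf_nP_g(U\le V,\ V>0)\ge\gamma.$$

On this event $\mathrm{TVD}(m_H,k)\le\delta$. Since $m_F\to g$ in probability,

$$\liminf_nP_g\big\{\mathrm{TVD}(m_F,m_H)\ge\mathrm{TVD}(g,k)-2\delta\big\}\ge\gamma.$$

These events therefore occur infinitely often with probability at least $\gamma$. By symmetry of the weights and the Hewitt–Savage law, that probability is one. Let $\delta\to0$. □

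**Lemma 2** (Normalising)**.** Let $q$ be a density, and let $\tilde h\ge0$ satisfy $\int(\tilde h-q)_+\le\epsilon$ and $\int(q-\tilde h)_+\le\epsilon$. Then $h=\tilde h/\int\tilde h$ satisfies $\mathrm{TVD}(q,h)\le\epsilon$ and $h\le\tilde h/(1-\epsilon)$.

*Proof.* We have $\int\tilde h\ge1-\epsilon$. If $\int\tilde h\ge1$, then $h\le\tilde h$ and so $\int(h-q)_+\le\epsilon$. Otherwise $h\ge\tilde h$ and so $\int(q-h)_+\le\epsilon$. Each of these integrals equals the TVD. □

#### 7.1.2 Proof of Theorem 1

We use Lyapunov's convexity theorem in the following form (Dvoretzky, Wald, & Wolfowitz, 1951). If $|P|<\infty$ and $\lambda:P\to[0,1]$ is measurable, there is a set $P^+\subset P$ with $|P^+|=\int_P\lambda$ and $g(P^+)=\int_P\lambda g$.

*Step 1: the grid.* Put $\eta=\epsilon/5$ and choose $b_0>0$ with $T_g(b_0)=3\eta$. For $0\le a<b$ let

$$J(a,b)=\int\frac{(g-a)_+(b-g)_+}{b-a}.$$

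The integrand is at most $g\,\mathbf 1\{a<g<b\}$. So $J$ is continuous in $a$ and tends to zero as $a\uparrow b$.

Given $b_{j-1}$, stop if $J(0,b_{j-1})\le\eta$. Otherwise choose $b_j\in(0,b_{j-1})$ with $J(b_j,b_{j-1})=\eta$. The bands $\{b_j<g<b_{j-1}\}$ are disjoint and each has $g$-mass at least $\eta$. The process therefore ends with levels $b_0>\dots>b_N>0$, where $N\ge0$.

On $\{a<g<b\}$ the integrand of $J$ is at least $\frac12\operatorname{dist}(g,\{a,b\})$. Taking $L=\{b_0,\dots,b_N\}$ in (2) gives

$$\omega_g(\epsilon)\le5\eta(N+1)+3\eta+2\eta(N+1)\le7(N+2)\eta.\tag{8}$$

*Step 2: rounding.* The bands have finite volume. Cut them into finitely many slices according to the value of $g$. Make the slices so thin that replacing $g$ by its average on each changes it by at most $\eta$ in $L_1$ altogether.

On a slice $P$ of the $j$th band, apply Lyapunov's theorem with $\lambda=(g-b_j)/(b_{j-1}-b_j)$. Set $k=b_{j-1}$ on $P^+$ and $k=b_j$ on $P\setminus P^+$. Then

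$$\int_{P^+}(k-g)=\int_P\frac{(g-b_j)(b_{j-1}-g)}{b_{j-1}-b_j}=\int_{P\setminus P^+}(g-k).$$

In particular $k(P)=g(P)$. For $1\le j\le N$, let $R_j$ be the part of the $j$th band on which $g$ was raised, and $D_j$ the part on which it was lowered. Then $\int_{R_j}(k-g)=\int_{D_j}(g-k)=\eta$.

*Step 3: the two ends.* Choose $D_0\subset\{g>b_0\}$ with $\int_{D_0}(g-b_0)=\eta$. The rest of $\{g>b_0\}$ has $g$-mass at least $2\eta$, so it contains a set $A$ with $g(A)=2\eta$. Put $c=\eta/|A|$. Then $c>b_0/2$ and $\int_A(g-c)=\eta$.

The set $\{g\le b_N/4\}$ has infinite volume. Choose disjoint subsets $R_{N+1}$ and $A'$ of it with

$$\int_{R_{N+1}}(b_N-g)=\int_{A'}(c-g)=\eta.$$

We have $g\le b_N-g$ on $R_{N+1}$ and $g\le c/2$ on $A'$. Hence

$$g(R_{N+1})\le\eta,\qquad b_0|A'|\le2c|A'|\le4\eta.\tag{9}$$

Set $k=b_0$ on $D_0$, $k=b_N$ on $R_{N+1}$, and $k=c$ on $A\cup A'$. Let $\Omega$ be the set on which $k$ has now been defined, and put $k=g$ elsewhere.

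The integral of $g-k$ is $\eta$ on each of $D_0,\dots,D_N,A$, and it is $-\eta$ on each of $R_1,\dots,R_{N+1},A'$. These sets partition $\Omega$. Thus $k$ is a density, $k\le\sup g$, and by (8)

$$\mathrm{TVD}(g,k)\ge(N+2)\eta\ge\omega_g(\epsilon)/7.$$

Let $\mathcal B$ consist of $A\cup A'$ and the sets $D_j\cup R_{j+1}$ for $0\le j\le N$. On each cell, $k$ is a positive constant and has the same mass as $g$.

*Step 4: the perturbed density.* Let $\mathcal A$ consist of the slices and the two sets $D_0\cup A'$ and $A\cup R_{N+1}$. Again $g$ and $k$ give each cell equal mass.

Define $\tilde h$ to be the average of $g$ on each slice, $b_0$ on $D_0\cup A'$, zero on $A\cup R_{N+1}$, and $g$ outside $\Omega$. By (9),

$$\int(\tilde h-g)_+\le\eta+b_0|A'|\le5\eta,$$

$$\int(g-\tilde h)_+\le\eta+\int_{D_0}(g-b_0)+g(A)+g(R_{N+1})\le5\eta.$$

Let $h_0$ be the normalisation of $\tilde h$. Lemma 2 gives $\mathrm{TVD}(g,h_0)\le\epsilon$ and $h_0\le\sup g/(1-\epsilon)$. On $A$ we have $h_0=0<k$, so $h_0\ne k$. Hence $k$ is a decoy for $(g,h_0)$, and Lemma 1 completes the proof. □

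#### 7.1.3 Proof of Theorem 3

Put $\tau=2r^2/\sqrt p\le\epsilon/50$. For $\|\theta\|,\|\theta'\|\le r$ and any set $E$ that is spherically symmetric about $\theta$,

$$|\phi_\theta(E)-\phi_{\theta'}(E)|\le\tau.\tag{10}$$

To see this, note that under $\phi_{\theta'}$ the variable $\|X-\theta\|^2$ is $\chi^2_{p+2K}$, where $K$ is Poisson with mean $\|\theta-\theta'\|^2/2\le2r^2$. The bound then follows from

$$\mathrm{TVD}(\chi^2_\nu,\chi^2_{\nu+2})=\tfrac12\mathbb E|\chi_\nu^2/\nu-1|\le(2\nu)^{-1/2}.$$

It also follows that the left side of (10), summed over disjoint such sets, is at most $2\tau$.

*Step 1: the decoy.* Let $A$ be the ball about $\mu$ with $\phi_\mu(A)=22\tau$. Let $\Gamma$ be a bounded annulus adjoining $A$, so wide that $\phi_\theta((A\cup\Gamma)^c)\le\tau$ for all $\|\theta\|\le r$. Let $A'$ be the next annulus, with $|A'|=|A|$. Put $Q=A\cup A'$ and $\Omega=Q\cup\Gamma$. By (10), $\phi_\theta(\Gamma^c)\le24\tau$ for $\|\theta\|\le r$.

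Let $\mathcal B$ consist of $Q$ and finitely many annuli about $\mu$ that partition $\Gamma$. Make these so thin that averaging $\phi_\mu$ over them changes it by at most $\tau$ in $L_1(\Gamma)$. Let $k$ be the average of $g$ on each cell of $\mathcal B$, and $g$ outside $\Omega$. By (10),

$$\int_\Gamma|k-\phi_\mu|\le3\tau.\tag{11}$$

Since $k(\Gamma^c)=g(\Gamma^c)$, we get $\mathrm{TVD}(k,\phi_\mu)\le\frac12(3+48)\tau\le\epsilon$. Also

$$\int_A(g-k)=\int_{A'}(k-g)=\tfrac12\{g(A)-g(A')\}\ge10\tau.\tag{12}$$

Write $\Phi$ for the standard normal distribution function. The half-space $\{x:\langle x-\mu,\mu\rangle<0\}$ has $g$-mass $\Phi(r)$. Its $k$-mass is at most $\frac12+\frac\tau2$, because $k$ is spherically symmetric about $\mu$ on $\Omega$. As $r\le0.1$,

$$\mathrm{TVD}(g,k)\ge0.39r-r^2\ge r/4.\tag{13}$$

*Step 2: a bound on $A$.* With $z=x-\mu$, the likelihood ratio is $\Lambda=g/\phi_\mu=e^{-\langle\mu,z\rangle-r^2/2}$. Take expectations under $\phi_\mu$.

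The spherical average of $\Lambda^2$ increases with $\|z\|$, so $\mathbb E(\Lambda^2\mid A)\le\mathbb E\Lambda^2=e^{r^2}$. Jensen's inequality gives $\mathbb E(\Lambda\mid A)\ge e^{-r^2/2}$. Thus $\mathbb E\{(\Lambda-1)^2\mid A\}\le4r^2$, and

$$\int_{\Gamma^c}|g-\phi_\mu|\le2r\cdot22\tau+2\tau\le7\tau.\tag{14}$$

*Step 3: the perturbed densities.* Fix $\|\theta\|<r$, and let $v$ be the value of $\phi_\mu$ on the boundary of $A$. Cut $\Gamma$ into finitely many slices $P$ by intersecting it with annuli about $\theta$. Put $v_P=\inf_P\min(\phi_\theta,v)$, and make the slices so thin that

$$\sum_P\int_P\{\min(\phi_\theta,v)-v_P\}\le\tau.$$

The numbers $\delta_P=g(P)-k(P)$ sum to zero. By (10), (14) and (11),

$$\sum_P|\delta_P|\le2\tau+7\tau+3\tau.$$

Their positive and negative parts therefore each total at most $6\tau$. By (12), the positive and negative parts of $g-k$ on $Q$ each have integral at least $10\tau$. We can thus choose disjoint sets $Q_P\subset Q$ with $\int_{Q_P}(g-k)=-\delta_P$.

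Let $\mathcal A$ consist of the sets $P\cup Q_P$ and the remainder of $Q$. Then $g$ and $k$ give each cell equal mass. Define $\tilde h=v_P$ on $P\cup Q_P$, and $\tilde h=0$ elsewhere. We have

$$\int(\tilde h-\phi_\theta)_+\le v|Q|=2v|A|\le44\tau,$$

$$\int(\phi_\theta-\tilde h)_+\le\phi_\theta(\Gamma^c)+\int(\phi_\theta-v)_++\tau\le47\tau.$$

The last step uses $\int(\phi_\theta-v)_+=\int(\phi_\mu-v)_+\le22\tau$. By Lemma 2, the normalisation $h_\theta$ of $\tilde h$ is within $\epsilon$ of $\phi_\theta$ and is bounded by $M/(1-\epsilon)$. It vanishes outside $\Omega$, so it differs from $k$. Hence $k$ is a decoy for $(g,h_\theta)$.

*Step 4: conclusion.* Complete $H$ by setting $h_\mu=k$, and $h_\theta=\phi_\theta$ for all other $\|\theta\|\ge r$. These members are at distance at least $r/4$ from $g$, by (13) and because $2\Phi(r/2)-1\ge r/4$. Any member closer to $g$ thus has $\|\theta\|<r$. Both claims now follow from Lemma 1. □

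### 7.2 Proofs of the upper bounds

We use three inequalities, valid for all densities and all $t>0$:

$$|T_g(t)-T_h(t)|\le\mathrm{TVD}(g,h),\qquad d_t(g,h)\le2\,\mathrm{TVD}(g,h),$$

$$|d_t(g,k)-d_t(q,k)|\le2\,\mathrm{TVD}(g,q).\tag{15}$$

The first follows from $(g-t)_+-(h-t)_+\le(g-h)_+$. The second holds because $|g-t|\le|g-h|$ on the set defining $d_t$. The third follows from the first and (4).

#### 7.2.1 Proof of Theorem 2

*The score.* Let $S_0=\int_0^\infty\sigma_te^{-t}dt$. By (4), its regret $S_0(g,g)-S_0(g,h)$ equals $\int d_t(g,h)e^{-t}dt$, which is positive for $h\ne g$. If $\omega_q(\epsilon)=1$, the score $S_0$ proves the theorem.

Otherwise choose $L$ with $N=\#L\ge1$ such that $\rho(v)=\operatorname{dist}(v,L\cup\{0\})$ satisfies

$$N\epsilon+\int\rho(q)\le\tfrac{40}{37}\,\omega_q(\epsilon).$$

Let $K$ consist of $L$ and the midpoints between consecutive points of $L\cup\{0\}$. Then $\#K=2N$, and for $v\ge0$ and suitable signs,

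$$\rho(v)=v+2\sum_{t\in K}\pm(v-t)_+.\tag{16}$$

Put $\delta=23N\epsilon$ and

$$z(h)=\sum_{t\in K}|T_h(t)-T_q(t)|,\qquad\xi_t(h)=\operatorname{sign}\{T_h(t)-T_q(t)\},\qquad\chi(h)=\mathbf 1\{z(h)>\delta\}.$$

Define

$$S(x,h)=2\sum_{t\in K}\sigma_t(x,h)+\chi(h)\Big[\sum_{t\in K}\xi_t(h)\{\sigma_t(x,h)-T_q(t)\}-\delta\Big]+\epsilon S_0(x,h).$$

This score is bounded and local. It depends on $q$ only through the law of $q(X)$, since $T_q(t)=\mathbb E_q(1-t/q(X))_+$ and $\int\rho(q)=\mathbb E_q\{\rho(q(X))/q(X)\}$.

*Propriety.* By (4), the regret $\Delta(g,h)=S(g,g)-S(g,h)$ equals

$$\sum_{t\in K}\{2+\chi(h)\xi_t(h)\}\,d_t(g,h)+B(g,h)+\epsilon\int d_t(g,h)e^{-t}dt,\tag{17}$$

where

$$B(g,h)=(z(g)-\delta)_+-\chi(h)\Big[\sum_{t\in K}\xi_t(h)\{T_g(t)-T_q(t)\}-\delta\Big].$$

The sum in square brackets is at most $z(g)$, so $B\ge0$. All three terms of (17) are non-negative, and the last is positive for $h\ne g$. Hence $S$ is strictly proper.

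*Stability.* Let $g,h,k$ be as in the theorem. By (15), both $z(g)$ and $z(h)$ are at most $2N\epsilon$, and $d_t(g,h)\le4\epsilon$. So $\chi(h)=B(g,h)=0$, and

$$\Delta(g,k)\le\Delta(g,h)\le16N\epsilon+4\epsilon^2\le20N\epsilon.$$

If $\chi(k)=1$, then $B(g,k)\ge\delta-z(g)\ge21N\epsilon$, which is impossible. Thus $z(k)\le23N\epsilon$, and (17) gives $\sum_Kd_t(g,k)\le10N\epsilon$. From (16) and (15) we obtain

$$\int\rho(k)\le\int\rho(q)+46N\epsilon,\qquad\sum_{t\in K}d_t(q,k)\le14N\epsilon.\tag{18}$$

Finally, for all $u,v\ge0$,

$$|u-v|\le\rho(u)+\rho(v)+2\sum_{t\in K}|u-t|\,\mathbf 1\{t\text{ lies strictly between }u\text{ and }v\}.\tag{19}$$

If no point of $K$ lies strictly between $u$ and $v$, then $|u-v|=|\rho(u)-\rho(v)|$ and (19) holds. Otherwise let $t$ be the one closest to $v$. Then

$$|t-v|=|\rho(t)-\rho(v)|\le\rho(u)+|u-t|+\rho(v),$$

and adding $|u-t|$ gives (19).

Apply (19) with $u=q(x)$ and $v=k(x)$, and integrate. By (18),

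$$\mathrm{TVD}(q,k)\le\int\rho(q)+37N\epsilon\le40\,\omega_q(\epsilon).\qquad\square$$

#### 7.2.2 Proof of Corollary 1

The lower bound is Theorem 1. For the upper bound, use (1) with the score of Theorem 2 and $q=g$. Then $m_F\to g$ almost surely.

The posterior under $H$ concentrates on the maximisers of $S(g,h_\theta)$. Some member of $H$ is within $\epsilon$ of $g$, so every maximiser is within $40\,\omega_g(\epsilon)$ of $g$. By convexity, so is every mixture of maximisers. □

#### 7.2.3 Proof of Theorem 4

*Basic properties.* Locality is clear, and the oscillation of $S_s(\cdot,h)$ is at most $e^{m(h)/s}$. Put

$$D_m(g,h)=\int w(u-m)\,d_{e^u}(g,h)\,du,\qquad V(g)=\max_me^{m/s}\{G_g(m)-\tfrac12\}.$$

By (4), with $m=m(h)$,

$$S_s(g,h)=e^{m/s}\{G_g(m)-\tfrac12-D_m(g,h)\}\le V(g)-e^{m/s}D_m(g,h).\tag{20}$$

Since $S_s(g,g)=V(g)$, and $D_m(g,h)>0$ for $h\neq g$, the score is strictly proper.

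An affine map with absolute Jacobian $a$ replaces $\sigma_t$ by $\sigma_{at}$ and $m(h)$ by $m(h)-\log a$. It therefore multiplies $S_s$ by $a^{-1/s}$.

After rescaling, we may thus assume $\mathbb E_q\log q(X)=0$. We may also assume $\epsilon\le e^{-20}/64$, since otherwise the claim is trivial for large $C$.

*Locating the centres.* Let $X\sim q$, let $E$ be standard exponential, and let $W\sim w$, all independent. Then $T_q(e^u)=P(\log q(X)-E>u)$, and so

$$G_q(m)=P(\log q(X)-E-W>m).$$

Split a deviation of $10s$ as $3s+3s+4s$ among the three terms. Since $\frac19+e^{-3}+\frac1{4\pi}<\frac14$, we get $G_q(-10s)\ge\frac34$ and $G_q(10s)\le\frac14$.

By (15), $G_g$ and $G_h$ are uniformly within $\epsilon$ of $G_q$. Both are therefore below $\frac12$ on $[10s,\infty)$. It follows that $m(g),m(h)\le10s$. Evaluating at $m=-10s$ gives $V(g)\ge e^{-10}/8$.

Using $\mathrm{TVD}(g,h)\le2\epsilon$ twice, we have

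$$S_s(g,k)\ge S_s(g,h)\ge V(h)-2e^{10}\epsilon\ge V(g)-4e^{10}\epsilon\ge e^{-10}/16.\tag{21}$$

Write $m=m(k)$. Comparing (21) with (20) gives $G_g(m)>\frac12$ and $e^{m/s}\ge e^{-10}/8$. Hence $|m|\le13s$. The same comparison gives $D_m(g,k)\le4e^{23}\epsilon$, and then (15) gives

$$D_m(q,k)\le(4e^{23}+2)\epsilon.$$

*From the divergence to the TVD.* By the definition of $d_t$,

$$D_m(q,k)\ge\int_{\{k<q\}}\int_{(q+k)/2}^{q}(q-t)\,w(\log t-m)\,\frac{dt}t\,dx.$$

In the inner integral $|\log t-\log q|\le\log2$. Since $|(\log w)'|\le1/s\le1$, we have $w(\log t-m)\ge\frac12w(\log q-m)$ there. Hence

$$D_m(q,k)\ge\frac1{16}\int_{\{q>0\}}\frac{(q-k)_+^2}{q}\,w(\log q-m).$$

Now $\mathbb E_q(\log q(X)-m)^2\le170s^2$. The Cauchy–Schwarz inequality therefore gives

$$\mathrm{TVD}(q,k)^2\le16\,D_m(q,k)\,\mathbb E_q\frac1{w(\log q(X)-m)}\le16\,(4e^{23}+2)\,\epsilon\cdot171\pi s.\qquad\square$$

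### 7.3 Proofs of the propositions

#### 7.3.1 Proof of Proposition 1

Let $\alpha=\beta-1$ and $I=\int\phi_0^\beta=M^\alpha\beta^{-p/2}$. A Gaussian integral gives

$$D_\beta(\phi_0\|\phi_\mu)=\frac I\alpha\Big(1-e^{-\alpha\|\mu\|^2/(2\beta)}\Big)\le\frac{I\|\mu\|^2}{2\beta}.$$

The integrand in (6) is non-negative, so its integral over any set $A$ is a lower bound for the divergence. We use two perturbations, each within $\epsilon$ of $\phi_0$ and bounded by $2M$.

First let $A$ be the central ball of $\phi_0$-mass $\epsilon$, and let $h_0=\phi_0\mathbf 1_{A^c}/(1-\epsilon)$. Since $\phi_0$ is largest on $A$,

$$D_\beta(\phi_0\|h_0)\ge\frac1{\alpha\beta}\int_A\phi_0^\beta\ge\frac{\epsilon I}{\alpha\beta}.$$

This suffices when $\|\mu\|^2<2\epsilon/\alpha$.

Next let $h_0=(1-\epsilon)\phi_0+M\mathbf 1_A$, where $A$ is a ball of volume $\epsilon/M$. As $A$ moves to infinity, its contribution to (6) tends to $\epsilon M^\alpha/\beta=\epsilon I\beta^{p/2}/\beta$. This suffices when $\|\mu\|^2<2\epsilon\beta^{p/2}$.

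In either case the $\beta$D predictives for $(\phi_0,\phi_\mu)$ and $(h_0,\phi_\mu)$ converge to $\phi_0$ and $\phi_\mu$ respectively. These limits are at distance $2\Phi(\|\mu\|/2)-1$.

It remains to show that $\max\{\beta^{p/2},1/\alpha\}\ge p/(4\log p)$ for $p\ge2$. This is clear if $\alpha\le4(\log p)/p$. Otherwise $\beta^{p/2}\ge p$, because $4(\log p)/p<2$ and $\log(1+y)\ge y/2$ on $[0,2]$. □

#### 7.3.2 Proof of Proposition 2

(a) If $g$ has $N$ non-zero values, then $\omega_g(\epsilon)\le N\epsilon$.

Conversely, suppose that $\omega_g(\epsilon)=O(\epsilon)$. Then for some fixed $N$, sets with $\#L\le N$ make the integral in (2) arbitrarily small. If the law of $g(X)$ had infinite support, we could choose support points $t_0,\dots,t_N$ and $a>0$ such that the intervals $(t_i-2a,t_i+2a)$ are disjoint and lie in $(0,\infty)$. Each such $L$ misses one of these intervals. The integral would then be at least $a\min_i|\{|g-t_i|<a\}|>0$, a contradiction.

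(b) The empty set gives the value $1$ in (2). Let $\#L=N\ge1$ and $a=s/(4N)$. With probability at least $\lambda/2$, the variable $\log g(X)$ is at distance at least $a$ from every point of $\log L$. On this event $\operatorname{dist}(g,L\cup\{0\})\ge(1-e^{-a})g$. The expression in (2) is therefore at least

$$N\epsilon+\frac\lambda4\min\Big\{1,\frac s{4N}\Big\}\ge\min\Big\{\frac\lambda4,\frac{\sqrt{\lambda\epsilon s}}2\Big\}.$$

(c) The densities of Theorem 1 satisfy $S_s(g,k)>S_s(g,h_0)$. Theorem 4 with $q=g$ then gives $\omega_g(\epsilon)/7\le\mathrm{TVD}(g,k)\le C\sqrt{\epsilon s}$. □
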